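# Learning Two Parameters with Finite Memory: The Minimax Rate up to Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a learner that reads an unlimited i.i.d. stream and has only $S$ memory states. For one parameter, the bias of a coin, the minimax squared error is known to be $\Theta(1/S)$. We consider two parameters, for example a distribution on three letters, and prove that the minimax squared error lies between $c\ln S/S$ and $C\ln S\,(\ln\ln S)^2/S$. We also show that accuracy $\epsilon$ with failure probability $\delta$ takes $\epsilon^{-2}\ln(1/\delta)$ states, up to a factor polynomial in $\ln\ln(1/\epsilon)$, for every $\delta\le1/100$. The lower bounds sharpen the quantization bound by showing that the states of an accurate learner form clusters. The upper bounds use a machine in which statistical tests at many resolutions run on the same states.

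**Keywords:** Finite-memory learning, memory complexity, minimax estimation, quantization, Markov chains.

## 1 Introduction

A learner with $S$ memory states can output at most $S$ different estimates. It is therefore a quantizer of the unknown parameter, and its squared error for $d$ parameters is at least of order $S^{-2/d}$. However, the same states must also carry out the statistical work of finding the right quantization cell. For a coin this work dominates, and the optimal error is $\Theta(1/S)$ rather than $\Theta(1/S^2)$ (Samaniego, 1973; Leighton and Rivest, 1986).

For two parameters, both obstacles give the lower bound $\Omega(1/S)$, whereas running two coin machines in parallel gives only $O(S^{-1/2})$. We know of no published work that closes this gap. In this paper, we prove that the minimax squared error $\mathcal R(S)$ satisfies

$$c\,\frac{\ln S}{S}\ \le\ \mathcal R(S)\ \le\ C\,\frac{\ln S\,(\ln\ln S)^2}{S}.\tag{1}$$

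Thus $\mathcal R(S)=(\ln S)^{1+o(1)}/S$, which determines both the power of $S$ and the power of the logarithm.

Two parameters are the critical case. If the digits of the parameter are learned one scale at a time, the costs of the scales form a geometric series in every dimension except two. In two dimensions, each of the $\Theta(\ln(1/\epsilon))$ scales costs as much as the entire lower bound. To come close to that bound, we let many scales share their states.

Our contributions are the following:

1. Lower bounds that exceed the quantization bound by a logarithmic factor (Theorem 2).
2. A method for running tests at many resolutions on one random walk, with control of their interference (Section 6).
3. The resulting upper bounds for squared error and for every confidence level (Theorem 10 and Corollary 11).

We do not remove the remaining iterated-logarithm factors. Our machine is randomized, and we make no claim about its convergence time.

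## 2 Related Work

### 2.1 Inference with Finite Memory

Hellman and Cover (1970) solved binary hypothesis testing for time-invariant machines. Their machine combines a random walk with transitions of very small probability, and we use both devices. Hellman (1974) showed that the quantization bound is attainable for a Gaussian mean, where likelihood ratios are unbounded.

Leighton and Rivest (1986) proved the lower bound for a coin using the Markov chain tree theorem. Our lower bounds apply a forest version of that theorem to small sets of states. Jain and Tyagi (2018) examined why estimation needs more states than testing. Berg et al. (2021) attained the rate $1/S$ deterministically by chaining threshold tests, as our scans in Section 5 also do. See Berg et al. (2024) for a survey.

### 2.2 Quantization and Reuse of States

The benchmark $S^{-2/d}$ comes from high-rate quantization theory (Gray and Neuhoff, 1998). Wu et al. (2026) measure the cost of working memory against a quantization benchmark in a noisy location model, using modular measurements. Keeping a residue and recovering the coarse part later is also familiar from modulo quantization (Mayekar et al., 2021) and phase estimation (Kitaev, 1995). Amortized branching programs (Potechin, 2017) share states among many computations of one function. Our sharing uses a different mechanism and is across resolutions.

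## 3 Problem and Model Definition

Let $X_1,X_2,\dots$ be i.i.d. from $P_\theta$, where $\theta\in\Theta\subseteq[0,1]^2$ is unknown. An $S$-state machine has an initial state, a time-invariant randomized rule that maps a state and a sample to the next state, and an estimate $c_j\in\mathbb R^2$ for each state $j$. Let $\pi_j(\theta)$ be the limiting expected fraction of time spent in state $j$. The minimax risk is

$$\mathcal R(S)=\inf_{S\text{-state machines}}\ \sup_{\theta\in\Theta}\ \sum_j\pi_j(\theta)\|c_j-\theta\|^2 .$$

The memory complexity $\mathcal S(\epsilon,\delta)$ is the least number of states of a machine satisfying

$$\sum_{j:\ \|c_j-\theta\|>\epsilon}\pi_j(\theta)\le\delta\qquad\text{for all }\theta\in\Theta .$$

The upper bounds use only the first assumption below, and the lower bounds use only the second.

**Assumption 1.** There is a known statistic $\phi$ with values in $[0,1]^2$ such that $\mathbb E_\theta\,\phi(X)=\theta$.

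**Assumption 2.** There are $\Lambda>0$ and a closed square $K\subseteq\Theta$, of positive area and diameter at most 1, such that $P_\theta\le e^{\Lambda\|\theta-\theta'\|}P_{\theta'}$ as measures for all $\theta,\theta'\in K$.

Both hold for distributions on three letters, where $\theta$ lists two of the probabilities, and for a pair of independent coins. Constants in the lower bounds may depend on $K$ and $\Lambda$. All other constants are absolute.

## 4 Lower Bounds: Clusters of States

Consider a machine whose chain is irreducible for $\theta\in K$. Draw $\theta$ uniformly from $K$, draw a state $J$ from $\pi(\theta)$, and let $\mu_j$ be the law of $\theta$ given $J=j$. The next lemma says that a small set of states can only mildly sharpen the information that enters it.

**Lemma 1.** Let $U$ be a proper subset of the states and let $j\in U$. Then $\mu_j$ is a convex combination of probability measures $\nu_i$, indexed by states $i\notin U$, such that each $\ln(d\nu_i/d\mu_i)$ is $2\Lambda|U|$-Lipschitz on $K$.

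Hence an accurate state must be accompanied by many states that point to almost the same parameter. This reduces the effective number of quantization cells.

**Theorem 2.** Under Assumption 2, for all large $S$, all small $\epsilon$, and all $0<\delta\le1/100$,

$$\mathcal R(S)\ge c\,\frac{\ln S}{S},\qquad \mathcal S(\epsilon,\delta)\ge c\,\epsilon^{-2}\ln\frac1\delta .$$

The proofs are in Appendix A.

## 5 Learning One Scale at a Time

### 5.1 Random Walks on a Line

Let $\sigma(x)=1/(1+e^{-x})$. For coordinate $i\in\{1,2\}$, the machine can turn a sample $X$ into a bit that equals 1 with probability $\frac12+\frac15\phi_i(X)$. The mean of this bit is

$$p_i=\tfrac12+\tfrac15\theta_i=\sigma(\beta_i),\qquad \beta_i\in[0,1].$$

Since $\theta_i$ is a $\frac54$-Lipschitz function of $\beta_i$, it suffices to learn $\beta_1$ and $\beta_2$.

A *line* for coordinate $i$, with threshold $\ell\in\mathbb R$ and length $T$, has states $1,\dots,T-1$. It moves up with probability $p_i(1-\sigma(\ell))$, moves down with probability $(1-p_i)\sigma(\ell)$, and otherwise stays. It stops upon reaching $0$ or $T$. Write $\lambda=\beta_i-\ell$, and let $G(u,v)$ be the expected number of visits to $v$ when starting from $u$.

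**Lemma 3.** (a) A line of length $2a$ started at $a$ stops at the top with probability $\sigma(a\lambda)$. It therefore reports the sign of $\lambda$ with error probability at most $e^{-a|\lambda|}$. We call it a *comparator of size $a$*.

(b) For $\lambda\ne0$,

$$e^{\lambda(u-v)/2}\,G(u,v)=\frac{b\;e^{-|\lambda||u-v|/2}}{|\sigma(\beta_i)-\sigma(\ell)|},\tag{2}$$

where

$$b=\frac{(1-e^{-|\lambda|\min(u,v)})(1-e^{-|\lambda|(T-\max(u,v))})}{1-e^{-|\lambda|T}}\le\min\{1,|\lambda|T\}.$$

### 5.2 Learning the Least Significant Digits First

Call an integer $W\in[0,A)$ *$A$-accurate* for coordinate $i$ if $|A\beta_i-W|\le1$.

**Lemma 4.** Let $B\le A$ be powers of 2 and let $E\ge1$. A procedure with $O(E(A/B)^2)$ states, called a *scan*, performs either of the following tasks with failure probability at most $e^{-E}$:

- For $B=1$, find an $A$-accurate integer.
- For $B\ge4$, find an $A$-accurate integer $W$ from its residue modulo $B$.

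Both lemmas are proved in Appendix B. A scan indicates its result by the exit through which it stops. The machine may keep any function of that result and forget the rest. Each memory content retained during a scan needs its own copy of the scan.

A learner can now find accurate integers $W_1,W_2$, keep only their residues modulo 4, and double the two moduli alternately. A scan at modulus $B$ needs $O(B^2)$ copies, so it costs $O(EA^2)$ states regardless of $B$. With $d$ coordinates the cost would be $O(EA^2B^{d-2})$, which shows why $d=2$ is critical.

Using $\Theta(\ln A)$ scans with $E=\Theta(\ln A)$ gives $\mathcal R(S)=O(\ln^2S/S)$. The next section replaces the extra logarithmic factor by a squared iterated logarithm.

## 6 Learning Many Scales on the Same States

Equation (2) says that, after an exponential tilt, a line carries weight only over distances of order $1/|\lambda|$. A fine test has its parameter close to the threshold and needs a long stretch of the line. A coarse test has its parameter farther away and stays within a short stretch. We place many coarse tests inside the stretch used by a fine test, and repeat this across scales. The proofs for this section are in Appendix C.

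Fix a sufficiently small $\epsilon$ and $0<\delta\le1/100$. Let $R$ be the least power of 4 with $R\ge\ln^3(1/\epsilon)$, and let $Q=R^2/2$. Let $n=4^m$ be the least power of 4 with $nQ\ge2/\epsilon$. Set

$$4^g=R^7,\qquad L=\lceil1000\ln(R/\delta)\rceil,\qquad H=RL,\qquad \xi_i=n\beta_i .$$

Then $g<m\le R^{1/3}$ and $R^4n^2=O(\epsilon^{-2})$, and $R$ exceeds any absolute constant that we need. A pair of $nQ$-accurate integers determines $\theta$ within $\epsilon$. A *level* is an integer $k\in[g,m)$, and larger levels are coarser.

### 6.1 Weighted Networks

A *network* is a finite directed graph with a start node and output nodes. Each edge weight is a nonnegative linear combination of $p_1,1-p_1,p_2,1-p_2$. The nodes are partitioned into ordered blocks, and edges between blocks go forward. The start node is in the first block. The outputs form the last block and have no outgoing edges.

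Within a block, the weights must be the transition probabilities of a machine that stops almost surely for every $\beta\in[0,1]^2$. Between blocks, weights may exceed 1. The weight of an output is the sum, over all paths to it from the start, of the product of the edge weights.

**Lemma 5.** If the total output weight is positive for every $\beta\in[0,1]^2$, then machines with one state per node approximate the normalized output weights arbitrarily well, uniformly in $\theta$.

### 6.2 Zones and Labels

A coarse test must not be entered when the parameter is very close to its threshold. We therefore confine thresholds to sparse sets that can be excluded in advance.

Let $P_k=4^{k-5}$ and $\omega_k=P_k/R$. For a *label* $o\in\{0,\dots,R-1\}$, define the *zone*

$$Z_{k,o}=\bigcup_{a\in\mathbb Z}\big[aP_k+o\,\omega_k,\ aP_k+(o+1)\omega_k\big).$$

For each $k$, the zones partition $\mathbb R$. For an integer $y\in[0,n)$, let $I_{k,o}(y)$ be the interval of $Z_{k,o}$ with $a=\lceil y/P_k\rceil+64$. Every $\zeta\in I_{k,o}(y)$ lies in $[0,2n)$ and satisfies

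$$\frac{64}{1024}\le\frac{\zeta-y}{4^k}<\bar\rho:=\frac{66}{1024}.\tag{3}$$

The triple $(k,o,y)$ is *clean* if $\operatorname{dist}(I_{k,o}(y),Z_{k',o})\ge2\omega_{k'}$ for every level $k'>k$. The label $o$ is *admissible* for $y$ if, at every level $k$, the triple $(k,o,y)$ is clean and $\operatorname{dist}(y,Z_{k,o})\ge3\omega_k$.

**Lemma 6.** Every integer $y\in[0,n)$ has at least $R/2$ admissible labels.

Consequently, the $Q$ integers $W$ with $\lfloor W/Q\rfloor=y$ can be given distinct *tags* $(o,f)$, where $o$ is admissible for $y$ and $f\in\{0,\dots,R-1\}$. The tag and $y$ together determine $W$.

### 6.3 Hubs and the Front End

A *hub* is a node that records partial knowledge. At stage $j\in\{2g,\dots,2m\}$, put $k_1=\lceil j/2\rceil$ and $k_2=\lfloor j/2\rfloor$. There is one hub for every choice of

$$(o_i,f_i)\in\{0,\dots,R-1\}^2,\qquad a_i\in\{0,\dots,4^{k_i}-1\},\qquad i=1,2.$$

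Its *time* is $t=Rf_1+f_2+j\le2R^2$. The hubs of stage $2m$ are the outputs. They decode $W_1,W_2$ from the tags and $a_1,a_2$, using a default if decoding is impossible, and report the corresponding estimate clipped to $[0,1]^2$.

Given $nQ$-accurate integers $W_1,W_2$, their *correct hub* at stage $j$ has their tags and the residues $a_i=\lfloor W_i/Q\rfloor\bmod4^{k_i}$. A hub is *safe* if

$$\operatorname{dist}(\xi_i,Z_{k,o_i})\ge\omega_k\qquad\text{for }i=1,2\text{ and }k_i\le k<m.$$

Correct hubs are safe, because their labels are admissible and $|\xi_i-\lfloor W_i/Q\rfloor|\le1\le\omega_g$.

**Lemma 7.** There is a *front end* with $O(\epsilon^{-2}L\ln R)$ states that stops almost surely, either by rejecting or by naming a hub of stage $2g$. It names a correct hub with probability at least $1-e^{-3L}$. It names an unsafe hub with probability at most $2e^{-R^5L}$.

The front end is the first block of our network. Its exits are edges to the named hubs.

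### 6.4 Placing Tests on Shared Lines

At stage $j<2m$, the *active* coordinate $i$ is 1 if $j$ is even and 2 otherwise. The other coordinate $i'$ is *passive*. The level is $k=k_i$.

A *test* of a hub $h$ is a pair $\tau=(h,y)$, where $y\in[0,n)$, $y\equiv a_i\pmod{4^k}$, and $(k,o_i,y)$ is clean. Its *successor* is the hub of stage $j+1$ obtained by replacing $a_i$ with $y\bmod4^{k+1}$. Its *key* is

$$\big(i,\ t,\ o_{i'},\ \lfloor1024\,a_{i'}/4^{k_{i'}}\rfloor\big).$$

Partition the levels into *pools* according to the pair $\big(k\bmod g,\ \lfloor\log_{3/2}(m-k)\rfloor\big)$. There are $O(\ln^2R)$ pools. Let $\Delta_k=L4^{m-k}$.

Consider a pool with smallest level $k_0$. For every key and every $\zeta\in\omega_{k_0}\mathbb Z\cap[0,2n)$, create $16^{k_0}$ lines for the key's active coordinate, each with threshold $\ell=\zeta/n$ and length $T=32\Delta_{k_0}$.

For each level $k$ of the pool, divide each line into $4^{k-k_0}$ *slots* of length $32\Delta_k$. A slot has two *ports*: an entry $u$ at its midpoint, and an exit $v=u+2\Delta_k$. It is *usable* if both ports are at distance at least $R^7\Delta_k$ from every port of the pool's smaller levels.

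**Lemma 8.** Every test $(h,y)$ of level $k$ can be assigned its own usable level-$k$ slot, on a line that has its key and has $\zeta\in I_{k,o_i}(y)$.

It remains to supply the tilt in (2). A node with a self-loop of weight $p_i$, followed by an edge of weight $p_i$, multiplies path weight by $p_i/(1-p_i)=e^{\beta_i}$. Exchanging $p_i$ and $1-p_i$ gives $e^{-\beta_i}$. Give each hub of stage $j<2m$ an outgoing chain of $T/2$ multipliers $e^{\beta_i}$. Give each hub of stage $j+1$ an incoming chain of $T/2$ multipliers $e^{-\beta_i}$. Here $i$ and $T$ are those of stage $j$.

For a test $\tau=(h,y)$ with ports $u_\tau,v_\tau$, which are even integers, put

$$\rho_\tau=(\zeta-y)/4^k,\qquad \alpha_\tau=\big(\sigma(\ell)-\sigma(y/n)\big)e^{L\rho_\tau}.$$

We add two edges for this test:

- An edge of weight $e^{Hk-\ell u_\tau/2}$ leaves the outgoing chain of $h$ after $u_\tau/2$ multipliers and enters the line at $u_\tau$.
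- An edge of weight $\alpha_\tau e^{-Hk+\ell v_\tau/2}$ leaves the line at $v_\tau$ and enters the successor's incoming chain $v_\tau/2$ multipliers before its end.

Each line is a block, and each chain node and non-output hub is a singleton block. Since all tests on a line have the same time, time increases by one between consecutive hubs on any path. The blocks can therefore be ordered as a network requires.

### 6.5 Error Analysis and the Upper Bounds

A *transition* from $h$ is a pair $(\tau,\tau')$ of tests on one line, where $\tau$ is a test of $h$. It leads to the successor of $\tau'$. If the two levels are $k$ and $k'$, its total path weight is

$$w(\tau,\tau')=\alpha_{\tau'}\,e^{H(k-k')}\,e^{\lambda(u_\tau-v_{\tau'})/2}\,G(u_\tau,v_{\tau'}).\tag{4}$$

Transitions with $\tau'\ne\tau$ are the interference caused by sharing. To control them, define

$$z_i(h)=4^{-k_i}\operatorname{dist}(\xi_i-a_i,\,4^{k_i}\mathbb Z),\qquad V(h)=e^{2L(z_1(h)+z_2(h))}\in[1,e^{2L}].$$

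Let $\eta=R^3e^{-L/100}$ and $\Gamma=e^{2R^4L}$. Below, $w$ and $h'$ denote the weight and the destination of a transition.

**Lemma 9.** (a) The total weight of the paths from any hub to the outputs is at most $\Gamma$.

(b) The transitions from a safe hub $h$ split into three kinds:

- At most one *principal* transition, which leads to a safe hub and satisfies $wV(h')\le V(h)$.
- *Minor* transitions, which lead to safe hubs and satisfy $\sum wV(h')\le\frac\eta2V(h)$.
- *Remote* transitions, which satisfy $\sum w\le\eta/(2\Gamma)$.

(c) A correct hub of level $k$ has a principal transition to the next correct hub, with

$$(1-2e^{-L/10})\,e^{-2L4^{-k}}\le w\le e^{2L4^{-k}}.$$

This leads to our main result.

**Theorem 10.** Under Assumption 1, for all small $\epsilon$ and all $0<\delta\le1/100$,

$$\mathcal S(\epsilon,\delta)\le C\,\epsilon^{-2}\Big(\ln\frac1\delta+\ln\ln\frac1\epsilon\Big)\Big(\ln\ln\frac1\epsilon\Big)^2 .$$

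**Corollary 11.** Under Assumptions 1 and 2, the bounds (1) hold for all large $S$. Moreover, uniformly in $\delta\le1/100$, the required number of memory bits is

$$\log_2\mathcal S(\epsilon,\delta)=2\log_2\frac1\epsilon+\log_2\ln\frac1\delta+O\Big(\ln\ln\ln\frac1\epsilon\Big).$$

## 7 Conclusion

This paper has determined the finite-memory minimax risk for two parameters up to a factor $(\ln\ln S)^2$. One logarithmic factor above the quantization bound is unavoidable, because accurate states form clusters. The second logarithmic factor, which arises when scales are processed separately, is almost entirely removed by sharing states. Whether any iterated-logarithm factor is necessary remains open. It is also open whether the same bounds can be attained deterministically or with polynomially many samples.

## References

T. Berg, O. Ordentlich, and O. Shayevitz. Deterministic finite-memory bias estimation. *COLT*, 2021.

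T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. *IEEE J. Sel. Areas Inf. Theory*, 2024.

S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.

R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inf. Theory*, 1998.

M. E. Hellman. Finite-memory algorithms for estimating the mean of a Gaussian distribution. *IEEE Trans. Inf. Theory*, 1974.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

A. Jain and H. Tyagi. Effective memory shrinkage in estimation. *ISIT*, 2018.

A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.

P. Mayekar, A. T. Suresh, and H. Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side-information. *AISTATS*, 2021.

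J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli*, 2018.

A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.

F. J. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Trans. Inf. Theory*, 1973.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

Let $M(\theta)$ be the transition matrix. By Assumption 2, each entry either vanishes on $K$ or has a $\Lambda$-Lipschitz logarithm. Stationarity gives

$$\pi_j=\sum_{i\notin U}\pi_i\,\psi_i,\qquad \psi_i=\sum_{l\in U}M_{il}\,[(I-M_{UU})^{-1}]_{lj}.$$

We use the forest formula $[(I-M_{UU})^{-1}]_{lj}=N_{lj}/N$ (Chaiken, 1982; Pitman and Tang, 2018). Here $N$ is the sum, over spanning forests directed toward the root set $U^c$, of the product of the edge probabilities. The numerator $N_{lj}$ is the same sum over forests with root set $U^c\cup\{j\}$ in which $l$ belongs to the tree of $j$.

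These forests have $|U|$ and $|U|-1$ edges, respectively. Thus $\psi_i$ is a ratio of two sums of products of $|U|$ entries of $M$. It either vanishes identically or has a $2\Lambda|U|$-Lipschitz logarithm. Take $\nu_i\propto\psi_i\mu_i$ for each nonzero $\psi_i$. ∎

### A.2 Proof of Theorem 2

**Reduction to irreducible chains.** Let the machine return to its initial state with probability $\gamma$ at each step, and delete unreachable states. The resulting chain is irreducible throughout $K$. Its stationary law is an Abel mean of the original state laws, so it tends to $\pi(\theta)$ as $\gamma\to0$. By bounded convergence, we may assume irreducibility at the price of doubling a given bound on the average loss over $K$.

**Squared error.** Suppose $\mathbb E\|\theta-c_J\|^2\le\rho^2/4$ for a small $\rho$. The same bound holds with $c_j$ replaced by the mean $\bar\theta_j\in K$ of $\mu_j$. Call $j$ good if $\int\|\theta-\bar\theta_j\|^2d\mu_j\le\rho^2$. By Markov's inequality, with probability at least $1/2$ the state $J$ is good and $\|\theta-\bar\theta_J\|\le\rho$.

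Choose a maximal family of good states whose means are more than $6\rho$ apart. Discs of radius $7\rho$ around these means cover half of $K$, so the family has at least $c\rho^{-2}\ge2$ members. For its members, the sets

$$U_j=\{i:\|\bar\theta_i-\bar\theta_j\|\le3\rho\}$$

are nonempty and disjoint, hence proper.

Put $a=2\Lambda|U_j|$ and $r=\|\theta-\bar\theta_j\|\le1$, and suppose $a\le\ln(1/\rho)$. Lemma 1 gives $i\notin U_j$ with $\int r^2d\nu_i\le\rho^2$. Using $e^{ar}\le1+re^a$, Jensen's inequality, and $a\rho\le1/e$, we get

$$\|\bar\theta_i-\bar\theta_j\|\le\int r\,d\mu_i\le\frac{\int re^{ar}d\nu_i}{\int e^{-ar}d\nu_i}\le(\rho+e^a\rho^2)e^{a\rho}\le2e^{1/e}\rho<3\rho .$$

This contradicts $i\notin U_j$. Therefore $S\ge c\rho^{-2}\ln(1/\rho)$. For a small enough constant $c'$ and large $S$, this rules out $\rho^2=c'\ln S/S$, which proves the first bound.

**Failure probability.** Let $D_j$ be the closed disc of radius $\epsilon$ around $c_j$, and suppose $\Pr[\theta\notin D_J]\le2\delta$. Now call $j$ good if $\mu_j(D_j^c)\le\sqrt\delta$. With probability at least $1-2\sqrt\delta-2\delta\ge1/2$, the state $J$ is good and $\theta\in D_J$. As before, there are at least $c\epsilon^{-2}\ge2$ good states with disjoint discs.

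For these states, the sets $U_j=\{i:\mu_i(D_j)>1/2\}$ are disjoint and satisfy $j\in U_j$. Lemma 1 gives $i\notin U_j$ with $\nu_i(D_j^c)\le\sqrt\delta$, so

$$\tfrac12\le\mu_i(D_j^c)\le e^{2\Lambda|U_j|}\sqrt\delta .$$

Thus $|U_j|\ge\ln(1/\delta)/(8\Lambda)$, and summing proves the second bound. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 3

The up and down probabilities have ratio $e^\lambda$ and difference $\sigma(\beta_i)-\sigma(\ell)$. Part (a) is the gambler's ruin formula.

For (b), reflection lets us assume $\lambda>0$. The probability of reaching $v$ from $u$ is

$$\frac{1-e^{-\lambda u}}{1-e^{-\lambda v}}\quad(u\le v),\qquad e^{-\lambda(u-v)}\frac{1-e^{-\lambda(T-u)}}{1-e^{-\lambda(T-v)}}\quad(u\ge v).$$

Applying this at $u=v\pm1$, the probability of never returning to $v$ is

$$\frac{(\sigma(\beta_i)-\sigma(\ell))(1-e^{-\lambda T})}{(1-e^{-\lambda v})(1-e^{-\lambda(T-v)})}.$$

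The ratio of these two probabilities is $G(u,v)$, which gives (2). The bound on $b$ follows from $b\le1-e^{-\lambda T}$. ∎

### B.2 Proof of Lemma 4

The candidates are the $A/B$ integers in $[0,A)$ with the given residue, or all of them when $B=1$. Compare $A\beta_i$ with the midpoints of consecutive candidates in increasing order, using comparators of size $\lceil4(E+2)A/B\rceil$. At the first answer "below", return the candidate just below that midpoint. If there is no such answer, return the last candidate. This uses $O(E(A/B)^2)$ states.

The probability of a wrong answer at some midpoint at distance at least $B/4$ from $A\beta_i$ is at most

$$2\sum_{l\ge0}e^{-(E+2)(1+4l)}\le e^{-E}.$$

Suppose there is no such wrong answer. For $B=1$, the result is then $A$-accurate. For $B\ge4$, every midpoint is at distance at least $B/2-1\ge B/4$, so the result is $W$. ∎

## Appendix C. Proofs for Section 6

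### C.1 Proof of Lemma 5

Number the blocks $0,\dots,N$ and take a small $\gamma>0$. From a non-output node in block $a$, follow an internal edge of weight $w$ with probability $(1-\gamma)w$. Follow an edge of weight $w$ to block $a'>a$ with probability $\gamma^{2(a'-a)}w$. With the remaining probability, restart at the start node. Make the outputs absorbing.

Replacing $p_i$ by $\frac12+\frac15\phi_i(X)$ in these expressions defines a valid rule for small $\gamma$. The trials between restarts are i.i.d. A trial reaches a given output with probability $\gamma^{2N}$ times its weight in the network whose internal edges are multiplied by $1-\gamma$. These weights are continuous in $(\gamma,\beta)$, including at $\gamma=0$, because each block's internal matrix has spectral radius below 1. The factor $\gamma^{2N}$ cancels from the absorption probabilities, and compactness gives uniform convergence. ∎

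### C.2 Proof of Lemma 6

The condition $\operatorname{dist}(y,Z_{k,o})\ge3\omega_k$ excludes at most 7 labels per level.

Next fix $k<k'$. The index $a$ of $I_{k,o}(y)$ does not depend on $o$. If this interval is at distance less than $2\omega_{k'}$ from $Z_{k',o}$, comparing left endpoints gives

$$\operatorname{dist}\big(o(1-4^{k-k'}),\ aP_k/\omega_{k'}+R\mathbb Z\big)<3 .$$

The numbers $o(1-4^{k-k'})$ lie in $[0,R)$ and are at least $3/4$ apart. The condition confines them to at most two intervals of length 6, so it excludes at most 18 labels. In total, at most $7m+9m^2\le R/2$ labels are excluded. ∎

### C.3 Proof of Lemma 7

All scans use $E=4L$. There are three phases.

**Computing the tags.** With $A=nQ$, find $W_1,W_2$ and keep their residues modulo 4. Double the moduli alternately until both equal $Q$. Scan each coordinate once more, keeping only the tag of $W_i$ and $Y_i\bmod4$, where $Y_i=\lfloor W_i/Q\rfloor$. This takes $O(\ln R)$ scans, each costing $O(\epsilon^{-2}L)$ states including its copies.

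**Checking safety.** For each coordinate $i$ and level $k$, go through the intervals $[x,x+\omega_k)$ of $Z_{k,o_i}$ that meet $[-n,2n]$. Compare $\xi_i$ with $x-\frac32\omega_k$ and $x+\frac52\omega_k$, using comparators of size $\lceil2R^5Ln/\omega_k\rceil$. Reject if the answers place $\xi_i$ between these two points.

If $\xi_i$ is at distance less than $\omega_k$ from the interval, rejection fails with probability at most $2e^{-R^5L}$. This proves the claim about unsafe hubs, since the labels do not change afterwards. If the distance is at least $2\omega_k$, rejection has probability at most $e^{-R^5L}$. This is the case for every interval when the first phase succeeds.

There are $O(R^4)$ memory contents, so the number of states in this phase is

$$O\Big(R^4\sum_{k\ge g}\frac n{P_k}\cdot\frac{R^5Ln}{\omega_k}\Big)=O(R^{10}n^2L\,16^{-g})=O(\epsilon^{-2}L).$$

**Extending the residues.** If $W_i$ is $nQ$-accurate, then $Y_i$ is $n$-accurate. Use scans with $A=n$ to raise both moduli from 4 to $4^g$, retaining the tags. There are $O(g)$ scans, each costing $O(R^4n^2L)$ states.

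Altogether there are at most $R$ scans and $O(n)$ interval checks. The probability of not naming a correct hub is therefore at most $Re^{-4L}+O(n)e^{-R^5L}\le e^{-3L}$. ∎

### C.4 Proof of Lemma 8

On one line, the levels smaller than $k$ have at most

$$2\sum_{l\ge1}4^{k-lg-k_0}\le4\cdot4^{k-k_0}/R^7$$

ports. Each port makes at most $(2R^7+2)/32+1\le R^7/8$ level-$k$ slots unusable. Hence at least half of the level-$k$ slots are usable.

Fix a level $k$, a key, and an interval $I$ of the form $I_{k,o}(y)$. Such intervals are pairwise disjoint for fixed $k$. The interval $I$ contains $4^{k-k_0}$ values of $\zeta$, so it provides at least

$$4^{k-k_0}\cdot16^{k_0}\cdot\tfrac12\,4^{k-k_0}=16^k/2$$

usable slots with this key.

For a test that requests them, the level and key determine the stage, $f_1$, $f_2$, and the passive label. The interval determines the active label and leaves at most $P_k$ choices of $y$, each of which determines $a_i$. There are at most $4^{k+1}$ passive residues. The number of such tests is thus at most $P_k4^{k+1}=16^k/256$. ∎

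### C.5 Proof of Lemma 9

We use throughout that $\frac1{10}\le\sigma'\le\frac14$ on $[0,2]$.

**A bound for every transition.** A hub has at most $n$ tests and a line carries at most $2n$, so a hub has at most $2n^2$ transitions. Also $\alpha_{\tau'}\le e^L$ and $b/|\sigma(\beta_i)-\sigma(\ell)|\le10T\le320Ln$. Since $640Ln^3e^L\le e^{H/2}$, equations (2) and (4) give

$$w(\tau,\tau')\le\frac{e^{H/2}}{2n^2}\,e^{H(k-k')}\,e^{-|\lambda||u_\tau-v_{\tau'}|/2}.\tag{5}$$

By continuity this also holds at $\lambda=0$. The transitions from any hub therefore have total weight at most $e^{Hm}\le e^{R^2L}$. A path has at most $2R^2$ transitions, which proves (a).

From now on, let $h$ be safe, with level $k$ and active coordinate $i$.

**Different levels.** Suppose $k'\ne k$, and put $\bar k=\max(k,k')$. Declare the transition remote if $|\xi_i-\zeta|\ge\omega_{\bar k}$. The slot of level $\bar k$ is usable, so in this case

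$$\frac{|\lambda||u_\tau-v_{\tau'}|}2\ge\frac{\omega_{\bar k}}n\cdot\frac{R^7\Delta_{\bar k}}2=\frac{R^6L}{2048}\ge R^5L .$$

By (5), the remote transitions have total weight at most $e^{R^2L-R^5L}\le\eta/(2\Gamma)$.

Otherwise $|\xi_i-\zeta|<\omega_{\bar k}$. Safety and $\zeta\in Z_{k,o_i}$ give $|\xi_i-\zeta|\ge\omega_k$, so necessarily $k'>k$. By (5), these transitions satisfy $\sum wV(h')\le e^{-H/2+2L}\le e^{-L}$. Declare them minor.

Their destinations are safe. The passive label is unchanged because it is part of the key, and its modulus has increased. Let $o$ be the active label of $\tau'$. The triple of $\tau'$ is clean, so for every level $k''>k'$,

$$\operatorname{dist}(\xi_i,Z_{k'',o})\ge2\omega_{k''}-\omega_{k'}\ge\omega_{k''}.$$

**Equal levels.** If $k'=k$, the two tests have the same labels, since the key fixes one label and $\zeta$ fixes the other. The destination is therefore safe. For $\tau=(h,y)$, write

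$$x=\frac{\xi_i-y}{4^k},\qquad s=\frac{|\xi_i-\zeta|}{4^k}=|x-\rho_\tau|,\qquad z=z_i(h).$$

Safety gives $s\ge1/(1024R)$, and we have $|\lambda|\Delta_k=Ls$. If the slot index of $\tau'$ minus that of $\tau$ is $l\in\mathbb Z$, then $|u_\tau-v_{\tau'}|=2\Delta_k|16l+1|$. By (2)–(4),

$$w(\tau,\tau')\le s^{-1}e^{L\bar\rho}\,e^{-Ls|16l+1|}.$$

At the destination, $z_i(h')\le(s+\bar\rho)/4$. The common key gives $z_{i'}(h')\le z_{i'}(h)+1/1024$. Hence

$$V(h')/V(h)\le\exp\Big(L\Big[\frac{s+\bar\rho}2+\frac2{1024}-2z\Big]\Big).$$

The integers $|16l+1|$ are distinct and positive, and are at least 15 for $l\ne0$. Also $(1-e^{-Ls})^{-1}=O(R)$ and $\frac32\bar\rho+\frac2{1024}=\frac{101}{1024}$. Summing over the level-$k$ tests on the line gives

$$\sum_{\tau'}w\,\frac{V(h')}{V(h)}\le CR^2\exp\Big(L\Big[\frac{101}{1024}-\frac s2-2z\Big]\Big),\tag{6}$$

$$\sum_{\tau'\ne\tau}w\,\frac{V(h')}{V(h)}\le CR^2\exp\Big(L\Big[\frac{101}{1024}-\frac{29s}2\Big]\Big).\tag{7}$$

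The values of $x$ for different tests of $h$ differ by nonzero integers, so any unit interval contains at most four of their values of $s$. By (6), all tests with $s\ge1/4$ together contribute $O(R^2e^{-27L/1024})$. Declare their transitions minor.

A test with $s<1/4$ has $|x|<1/2$. There is at most one such test, and it has $|x|=z$. If $z\ge56/1024$, then (6) bounds its contribution by $CR^2e^{-11L/1024}$, and we declare its transitions minor.

If instead $z<56/1024$, then $s=\rho_\tau-x\ge8/1024$. By (7), its transitions with $\tau'\ne\tau$ contribute at most $CR^2e^{-15L/1024}$. Declare these minor, and declare $(\tau,\tau)$ principal. All minor contributions sum to $O(R^2e^{-L/100})\le\eta/2$.

**The principal transition.** Its weight is exactly

$$w=b\,e^{Lx}\,\frac{\sigma(\ell)-\sigma(y/n)}{\sigma(\ell)-\sigma(\beta_i)} .$$

Both ports are at least $14\Delta_k$ from the ends of the line, so $1\ge b\ge1-2e^{-14Ls}\ge1-2e^{-L/10}$.

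Every point between $y/n$ and $\beta_i$ lies at least $\frac8{1024}4^k/n$ below $\ell$. On that interval, the derivative of $\ln(\sigma(\ell)-\sigma(\cdot))$ has absolute value at most $320n/4^k$. The logarithm of the fraction above is thus at most $320z$ in absolute value. Since $L\ge640$,

$$(1-2e^{-L/10})e^{-3Lz/2}\le w\le e^{3Lz/2}.\tag{8}$$

The transition replaces $z$ by $z/4$ and leaves the passive coordinate unchanged. Hence $V(h')=e^{-3Lz/2}V(h)$, which completes (b).

At a correct hub, $y=\lfloor W_i/Q\rfloor$ gives a test because its label is admissible. This test has $|x|\le4^{-k}$, so it supplies the principal transition, and (8) proves (c). ∎

### C.6 Proof of Theorem 10

**Number of nodes.** The front end has $O(\epsilon^{-2}L\ln R)$ nodes, and there are $O(R^4n^2)$ hubs. There are $O(R^3)$ keys, so the lines of one pool have

$$O\Big(R^3\cdot\frac{Rn}{4^{k_0}}\cdot16^{k_0}\cdot\frac{Ln}{4^{k_0}}\Big)=O(R^4n^2L)=O(\epsilon^{-2}L)$$

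nodes.

Within a pool, $m-k_0\le\frac32(m-k)$, so $T\le32L\,8^{m-k}$. The chains used at level $k$ therefore have

$$O(R^416^kT)=O(R^4n^2L\,2^{k-m})$$

nodes, and these counts sum to $O(\epsilon^{-2}L)$. Adding the $O(\ln^2R)$ pools gives $O(\epsilon^{-2}L\ln^2R)$ nodes in total, as claimed.

**Weight leaving a safe hub.** Fix $\beta\in[0,1]^2$, and let $F(h)$ be the total weight of the paths from $h$ to the outputs. At an output, $F=1\le V$. Lemma 9(a,b) and backward induction on time show that every safe hub satisfies

$$F(h)\le(1+\eta)^{2R^2-t(h)}V(h)\le2V(h),\tag{9}$$

where we used $V\ge1$ and $\eta\le R^{-7}$.

**Paths from a correct hub.** Starting at a correct hub of stage $2g$, the principal transitions lead to a correct output. Each level is used twice and $4^{-g}=R^{-7}$. By Lemma 9(c), the product of their weights is at least $\frac12e^{-L/1000}$. Every partial product, and every value of $V$ along this path, is at most $e^{L/1000}$.

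Any other path first deviates at one of at most $2m$ correct hubs. By Lemma 9 and (9), the deviations from such a hub $h$ have total weight at most $2\eta V(h)$, including their continuations. All deviating paths therefore have total weight at most

$$4m\eta\,e^{L/500}\le R^4e^{-8L/1000}.$$

**Including the front end.** By Lemma 7, the correct outputs have total weight at least $\frac14e^{-L/1000}$. Incorrect but safe initial hubs contribute at most $e^{-3L}\cdot2e^{2L}$, by (9). Unsafe initial hubs contribute at most $2e^{-R^5L}\Gamma$.

The incorrect outputs thus have total weight at most $2R^4e^{-8L/1000}$, and normalized weight at most

$$8R^4e^{-7L/1000}\le8R^4(\delta/R)^7\le\delta/2 .$$

Correct outputs are within $\epsilon$ of $\theta$. Lemma 5 now gives a machine with failure probability at most $\delta$ for every $\theta$. ∎

### C.7 Proof of Corollary 11

Apply Theorem 10 with $\delta=\epsilon^2$. All estimates lie in $[0,1]^2$, so the risk is at most $\epsilon^2+2\delta=3\epsilon^2$. The number of states is $O\big(\epsilon^{-2}\ln(1/\epsilon)(\ln\ln(1/\epsilon))^2\big)$. This is at most $S$ when $\epsilon^2=C\ln S\,(\ln\ln S)^2/S$ and $C$ is large enough. Together with Theorem 2, this proves (1). Taking logarithms of the bounds on $\mathcal S(\epsilon,\delta)$ in Theorems 2 and 10 gives the number of bits. ∎
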